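# Dimension-Free and Length-Free Generalization for Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples are needed to learn an attention model whose weights have bounded norm? For linear predictors and ReLU networks, norm bounds alone control the answer, whatever the size of the model. Attention has two size parameters, the embedding dimension $d$ and the sequence length $T$.

However, existing norm-based bounds for transformers retain at least one of them. Edelman et al. (2022) pay a factor $\log(dT)$. Later work removes $T$, but changes the norms or pays more in $d$. This leaves open whether both can be removed while the dependence on the norms stays polynomial. We first observe that for hard attention neither can be removed.

For softmax attention we show that both can. Our main result is a contraction principle: softmax pooling over any number of tokens preserves a $1/\sqrt n$ Rademacher bound up to a universal constant, for arbitrary classes of logits and bounded values. It follows that a head whose query-key matrix has Frobenius norm at most $\beta\ge1$ has sample complexity $\Theta(\beta^2/\epsilon^2)$, with no logarithmic factors. For deep transformers with residual connections and normalization, we obtain a $1/\sqrt n$ bound that is independent of length, dimension, width and number of heads. We also remove $T$ from bounds of the spectral type proved by Edelman et al.

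## 1 Introduction

Transformers process long sequences of high-dimensional tokens, so it matters whether either quantity has a statistical cost. Formally, an input is a sequence $X=(x_1,\dots,x_T)$ of vectors in the unit ball of $\mathbb R^d$. An attention head with query token $x_1$ computes

$$f_{W,v}(X)=\sum_{t=1}^T\frac{\exp\langle x_1,Wx_t\rangle}{\sum_{t'}\exp\langle x_1,Wx_{t'}\rangle}\,\langle v,x_t\rangle,\qquad \|W\|_F\le\beta,\quad\|v\|\le1. \tag{1}$$

The usual analysis approximates all $nT$ logits in a sample of $n$ sequences. Doing so on the sample costs a factor $\log T$ (Edelman et al., 2022). Doing so on the whole input domain makes the bound depend on $d$ (Trauger and Tewari, 2024). Both costs can be avoided by treating (1) as a ratio of two averages, but then the bound is $e^{O(\beta)}$. This is a serious loss, because $\beta$ must be at least of order $\log T$ for a head to focus on a single token.

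We ask whether there is a bound that is free of $d$ and $T$ and polynomial in the norms.

Our starting point is a result from another area. Tang et al. (2025) study decision calibration for agents whose losses lie in a Hilbert ball. Under exact best responses, they show by shattering that the sample size must grow with the dimension. Under softmax responses it need not, because the parameters have to be approximated only along the directions that the data present.

An attention head is a softmax response in which tokens take the place of actions. The bound of Tang et al. is polynomial in the number of actions, so it does not answer our question directly. We take their idea one step further and approximate the parameters only on the tokens that attention is likely to select.

### 1.1 Our Results and Techniques

We begin by recording that smoothing is necessary.

**Theorem 1.1 (Informal Statement of Theorem 4.1).** *If the softmax in (1) is replaced by an argmax, the sample complexity is $\Omega(d)$ when $T=2$ and $\Omega(\log T)$ when $d=4$.*

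Let $\kappa(\mathcal F)$ be the least number such that the worst-case Rademacher complexity of $\mathcal F$ is at most $\kappa(\mathcal F)/\sqrt n$ for all $n$.

**Theorem 1.2 (Informal Statement of Theorem 5.1).** *Softmax attention with logits from any class $\mathcal G$, and values from any $[-1,1]$-valued class $\mathcal U$, satisfies $\kappa\le C(\kappa(\mathcal G)+\kappa(\mathcal U))$ for a universal constant $C$.*

The difficulty is that the tokens that matter depend on the function being approximated. We write softmax exactly as the expectation of a Lipschitz rule that looks only at the few highest Gumbel-perturbed logits. We then locate those few tokens from coarse to fine.

If the logits are known to within $r$, only $e^{O(r)}$ candidates per sequence remain. For $r\ge 1$, halving the error on these candidates costs about $(\kappa(\mathcal G)/r)^2r^{3/2}$ bits, which is summable over dyadic $r$. Once the candidates are known, we apply vector contraction to them alone. This last step avoids the $\log n$ that an entropy integral would introduce.

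Since the theorem loses only a constant, it can be applied layer by layer.

**Theorem 1.3 (Informal Statement of Theorems 6.1 and 6.2).** *For $\beta\ge1$, the class (1) has sample complexity $\Theta(\beta^2/\epsilon^2)$. Depth-$L$ transformers with query-key norms $\beta$, and with value and feed-forward norms $\nu$, have Rademacher complexity at most $(C\beta\nu^4)^L/\sqrt n$. For constant $\nu$, this is tight up to a constant factor per layer.*

This bound multiplies Frobenius norms across layers, as size-independent bounds for ReLU networks do. Edelman et al. multiply spectral norms, so the two deep bounds are not comparable. We therefore also treat their type of constraint.

**Theorem 1.4 (Informal Statement of Theorem 6.3).** *Under spectral and $(2,1)$-norm constraints, deep transformers on Euclidean-bounded tokens have a Rademacher bound that is independent of $T$ and grows as $\sqrt{\log d}$.*

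The universal constants in our proofs are large, and we have not optimized them.

## 2 Related Work

**Generalization of Transformers.** The closest works are Edelman et al. (2022) and Trauger and Tewari (2024). The first proves covering bounds under spectral and $(2,1)$-norm constraints, with a factor $\log(dnT)$. The second removes $T$ by imposing $\ell_1$-type constraints on the inputs or the weights, and keeps at least a logarithmic dependence on $d$. Other length-independent bounds depend on the number of parameters (Zhang et al., 2022) or on ranks (Truong, 2024). Yang et al. (2026) study the VC dimension of transformers, which does not use norm constraints. To our knowledge, no earlier bound is free of both $d$ and $T$ and polynomial in the norms, even for one head.

**Contraction Inequalities.** Applied to all $T$ logits, the inequality of Maurer (2016) loses a polynomial in $T$. Arguments based on $\ell_\infty$ covers reduce this loss but do not remove it (Lei et al., 2019; Foster and Rakhlin, 2019). Sabato and Tishby (2012) show that a logarithm of the bag size is unavoidable for binary multi-instance learning. Our length lower bound for hard attention is an instance of that phenomenon.

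**Borrowed Techniques.** Besides the idea of Tang et al. (2025), we use the Poisson form of the Gumbel-max trick (Maddison et al., 2014; Li and El Gamal, 2018), the random extraction argument of Dudley (1978), and an entropy estimate of Rudelson and Vershynin (2006). Layer-by-layer Rademacher bounds follow Neyshabur et al. (2015) and Golowich et al. (2018). Section 6.2 uses random approximations of weight matrices, as in Bartlett et al. (2017), Neyshabur et al. (2018) and Daniely and Granot (2019).

## 3 Preliminaries

**Notations.** The letters $C,c$ denote positive universal constants that may change between occurrences. The variables $\sigma_i,\sigma_{ij}$ are independent uniform signs. We write $(a)_+=\max\{a,0\}$, applied coordinatewise to vectors. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The sum of the Euclidean norms of the rows is $\|\cdot\|_{2,1}$.

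### 3.1 Rademacher Constants

**Definition 3.1.** For a class $\mathcal F$ of real functions on a set $\mathcal Z$, let

$$\mathcal R_n(\mathcal F)=\sup_{z_1,\dots,z_n\in\mathcal Z}\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_if(z_i)\Big|,\qquad \kappa(\mathcal F)=\sup_{n\ge1}\sqrt n\,\mathcal R_n(\mathcal F).$$

The points $z_i$ may repeat. Taking $n=1$ gives $|f|\le\kappa(\mathcal F)$ for all $f\in\mathcal F$. The constant $\kappa$ is subadditive under sums of classes and is unchanged by taking absolutely convex hulls. It does not increase under precomposition with a fixed map.

**Example 3.1.** Let $\phi$ map into the unit ball of a Hilbert space. The class $\{z\mapsto\langle w,\phi(z)\rangle:\|w\|\le\beta\}$ has $\kappa\le\beta$, because $\mathbb E\|\sum_i\sigma_i\phi(z_i)\|\le\sqrt n$.

**Lemma 3.1.** *Let $\psi(0,0)=0$, and let $\psi$ be $\lambda$-Lipschitz on a rectangle containing the origin and all values $(f_1(z),f_2(z))$ with $f_j\in\mathcal F_j$. Then the class $\{\psi(f_1,f_2)\}$ has $\kappa\le2\sqrt2\,\lambda(\kappa(\mathcal F_1)+\kappa(\mathcal F_2))$.*

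*Proof.* Add the zero function to both classes and apply Lemma A.1. ∎

### 3.2 Attention and Transformers

**Definition 3.2 (Attention Class).** For $g,u:\mathcal Z\to\mathbb R$ and a finitely supported distribution $P$ on $\mathcal Z$, define

$$\mathrm{Att}_{g,u}(P)=\frac{\sum_zP(z)e^{g(z)}u(z)}{\sum_zP(z)e^{g(z)}}.$$

We regard $\mathrm{Att}(\mathcal G,\mathcal U)=\{\mathrm{Att}_{g,u}:g\in\mathcal G,u\in\mathcal U\}$ as a class of functions of $P$. The size of the support of $P$ is unrestricted.

Following Edelman et al. (2022), we model normalization by the projection $\Pi(x)=x/\max\{1,\|x\|\}$.

**Definition 3.3 (Transformer).** A layer with $H$ heads maps $(x_s)_{s\le T}$ to $(x'_s)_{s\le T}$ by

$$a^h_{st}=\frac{m_{st}\exp\langle x_s,W_hx_t\rangle}{\sum_{t'}m_{st'}\exp\langle x_s,W_hx_{t'}\rangle},\qquad \bar x^h_s=\sum_ta^h_{st}x_t,$$

$$y_s=\Pi\Big(x_s+\sum_{h=1}^HV_h\bar x^h_s\Big),\qquad x'_s=\Pi\big(y_s+U_2(U_1y_s)_+\big).$$

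Here $m$ is a fixed nonnegative mask with no zero row. A transformer applies $L$ layers, each with its own weights, to tokens in the unit ball. It outputs the inner product of the final vector at a designated position with some $v$ satisfying $\|v\|\le1$. Different inputs may have different lengths.

### 3.3 Learning Guarantees through Rademacher Constants

We use the absolute loss, with functions and labels in $[-1,1]$. The *sample complexity* is the number of examples needed to guarantee expected excess loss at most $\epsilon$ on every distribution.

Say that $\mathcal F$ *realizes margin $\gamma$ on $m$ inputs* if there are inputs $z_i$ and levels $h_i$ such that every sign vector $\sigma\in\{\pm1\}^m$ has some $f\in\mathcal F$ with $f(z_i)=h_i+\sigma_i\gamma$ for all $i$.

**Proposition 3.1.** *The sample complexity is $O(1+\kappa(\mathcal F)^2/\epsilon^2)$. If $\mathcal F$ realizes margin $\gamma$ on $m$ inputs, then $\mathcal R_m(\mathcal F)\ge\gamma$, and the sample complexity exceeds $m/2$ for $\epsilon<\gamma/2$.*

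*Proof.* The upper bound is the standard guarantee for empirical risk minimization (Bartlett and Mendelson, 2002). The bound $\mathcal R_m\ge\gamma$ follows from the definition.

For the last claim, draw inputs uniformly from the $z_i$ and label them $h_i+\sigma_i\gamma$ for a random $\sigma$. Some member of $\mathcal F$ has zero loss. After at most $m/2$ examples, a fresh input is unseen with probability at least $1/2$. Every prediction on an unseen input has expected loss at least $\gamma$. ∎

## 4 Lower Bounds under Hard and Soft Attention

The first construction below is the shattering of orthogonal vectors that Tang et al. (2025) use for exact best responses.

**Theorem 4.1.** *Consider (1) with $\beta=1$ and with all weight placed on the largest logit. For every $m$, this class realizes a margin of at least $1/2$ on $m$ inputs, both when $(d,T)=(m+1,2)$ and when $(d,T)=(4,2^m+1)$.*

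*Proof.* For the first case, take orthonormal vectors $e_0,\dots,e_m$ and set

$$X_i=(e_i,e_0),\qquad W=-\frac{\beta}{\sqrt m}\sum_{j=1}^m\sigma_je_je_j^\top,\qquad v=e_0. \tag{2}$$

The output on $X_i$ is $(1+\sigma_i)/2$.

For the second case, choose distinct unit vectors $k_\tau\in\mathbb R^2$ indexed by $\tau\in\{\pm1\}^m$. Let $X_i$ consist of the query $e_4$ and all tokens $(k_\tau,\tau_i,0)/\sqrt2$. Take $W=e_4(k_\sigma,0,0)^\top$ and $v=e_3$. The unique largest logit occurs at $\tau=\sigma$, so the output is $\sigma_i/\sqrt2$. ∎

Under softmax, the margin of such constructions is limited by the norms.

**Theorem 4.2.** *The class (1) realizes margin $\frac12\tanh\frac{\beta}{2\sqrt m}$ on $m$ inputs, with $T=2$ and $d=m+1$.*

*For $\beta\ge24$, unmasked single-head transformers with $\|W\|_*\le\beta$, $\|V\|_*\le1$ and $U_2=0$ in every layer realize margin*

$$\gamma=\min\Big\{\frac16,\ \frac{(\beta/12)^L}{2\sqrt m}\Big\}$$

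*on $m$ inputs, with $T=3$ and $d=m+L+1$.*

*Proof.* The first claim follows by substituting (2) into (1).

For the second, take orthonormal vectors $e_0,\dots,e_m,b_1,\dots,b_L$. Let $X_i=(e_i/2,\ e_0/2,\ -e_0/2)$ and $b_0=m^{-1/2}\sum_{j\ge1}\sigma_je_j$. Layer $l$ uses $W=\beta_lb_{l-1}e_0^\top$ and $V=b_le_0^\top$, where $\beta_l\le\beta$ is chosen below.

The last two tokens attend uniformly, so they never change. Write the $b_l$-coordinate of the first token after layer $l$ as $\sigma_i\gamma_l$, where $\gamma_0=1/(2\sqrt m)$. As long as the projections are inactive,

$$\gamma_l=q(\beta_l\gamma_{l-1}/2),\qquad q(z)=\frac{\sinh z}{1+2\cosh z}.$$

The function $q$ is continuous, $q(0)=0$, and $q(z)\ge z/6$ on $[0,1]$. Hence any value $0\le\gamma_l\le\min\{1/6,\beta\gamma_{l-1}/12\}$ is attainable with $\beta_l\le\beta$.

Choose $\gamma_l=\gamma(\beta/12)^{l-L}$ for $l\ge1$. The first token has squared norm at most $\frac14+\frac43\gamma^2<1$, so the projections are indeed inactive. Reading the first token with $v=b_L$ gives $\sigma_i\gamma$. ∎

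## 5 Contraction for Softmax Attention

**Theorem 5.1.** *Let $\mathcal G$ and $\mathcal U$ be classes of real functions on a set $\mathcal Z$, and let $b=\sup_{u\in\mathcal U,\,z\in\mathcal Z}|u(z)|$. Then*

$$\kappa\big(\mathrm{Att}(\mathcal G,\mathcal U)\big)\le C\big(b\,\kappa(\mathcal G)+\kappa(\mathcal U)\big).$$

*Proof sketch.* Replace each input by a Poisson list of tokens with perturbed logits. A rule that chooses an entry using only the sorted perturbed logits returns a token with exactly the softmax distribution. We use a Lipschitz rule supported within distance one of the maximum.

Compare two logit functions by the fraction of inputs on which their lists differ noticeably near the top. At precision $2^{-k}$ and fraction $2^{-8k}$, the packing number is at most $\exp(C16^k(1+\kappa(\mathcal G)^2))$.

The net at level $k$ proposes at most $2^k$ candidates for each input. We keep an earlier proposal whenever it contains the new one, so only an $O(2^{-8k})$ fraction of the inputs change at level $k$. Vector contraction on these inputs gives a geometric series. Appendix B contains the full proof. ∎

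## 6 Generalization Bounds for Transformers

### 6.1 Dimension-Free and Length-Free Bounds

#### 6.1.1 A Single Head

**Theorem 6.1.** *Let $\beta\ge1$. For all $d$ and $T$, the class (1) has $\mathcal R_n\le C\beta/\sqrt n$. For every $T\ge2$, the worst case over $d$ has $\mathcal R_n=\Theta(\min\{1,\beta/\sqrt n\})$, and has sample complexity $\Theta(\beta^2/\epsilon^2)$ for $\epsilon\le c$, on inputs of length at most $T$.*

*Proof.* Let $\mathcal Z$ be the set of pairs $(X,t)$, and identify $X$ with the uniform distribution on its pairs. The logit is $\langle W,x_1x_t^\top\rangle_F$, and $\|x_1x_t^\top\|_F\le1$. By Example 3.1, the logits have $\kappa\le\beta$ and the values have $\kappa\le1$. Theorem 5.1 gives the upper bound. The remaining claims follow from Theorem 4.2 and Proposition 3.1. ∎

#### 6.1.2 Deep Transformers

**Theorem 6.2.** *Let $\beta,\nu\ge1$. Consider all transformers whose layers satisfy*

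$$\max_h\|W_h\|_*\le\beta,\qquad\sum_h\|V_h\|_*\le\nu,\qquad\|U_2\|_F\|U_1\|_F\le\nu.$$

*For every dimension, length, hidden width and number of heads, this class has*

$$\mathcal R_n\le\frac{(C\beta\nu^4)^L}{\sqrt n}.$$

In the usual parametrization, $W_h$ is the product of the query and key matrices, and $V_h$ is the product of the output and value matrices. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, Frobenius bounds on these factors imply the hypotheses. Theorem 4.2 shows that the factor $\beta^L$ is necessary.

Normalization depends on the norm of a token, so the induction must track norms as well as linear functionals. For a class $\mathcal X$ of maps from pairs $(X,s)$ to the unit ball, define

$$K(\mathcal X)=\kappa\big(\{\langle v,x\rangle:x\in\mathcal X,\|v\|\le1\}\big)+\kappa\big(\{\|x\|^2:x\in\mathcal X\}\big).$$

**Lemma 6.1.** *Let $\mathcal H$ be a $[-1,1]$-valued class and let $\nu\ge1$. Let $\mathcal X'$ consist of the maps $\Pi(x+\sum_jc_jh_j)$, where $x\in\mathcal X$, $h_j\in\mathcal H$, and the constant vectors $c_j$ satisfy $\sum_j\|c_j\|\le\nu$. Then*

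$$K(\mathcal X')\le C\nu^2\big(K(\mathcal X)+\kappa(\mathcal H)\big).$$

*Proof.* Put $z=x+\sum_jc_jh_j$. The functions $\langle v,z\rangle$ have $\kappa\le K(\mathcal X)+\nu\kappa(\mathcal H)$. Moreover,

$$\|z\|^2=\|x\|^2+2\sum_j\langle c_j,x\rangle h_j+\sum_{j,j'}\langle c_j,c_{j'}\rangle h_jh_{j'}.$$

The two sums are combinations of products of $[-1,1]$-valued functions, with total absolute weight at most $2\nu$ and $\nu^2$. By Lemma 3.1, the functions $\|z\|^2$ have $\kappa\le C\nu^2(K(\mathcal X)+\kappa(\mathcal H))$.

Finally, $\|\Pi z\|^2=\min\{1,\|z\|^2\}$ and $\langle v,\Pi z\rangle=\psi(\langle v,z\rangle,\|z\|^2)$. Here $\psi(a,q)$ is $a/\sqrt{\max\{1,q\}}$ clipped to $[-1,1]$, which is $2$-Lipschitz. Another application of Lemma 3.1 completes the proof. ∎

*Proof of Theorem 6.2.* The input representation has $K\le2$. Suppose the representations entering a layer have constant $K$.

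By the singular value decomposition, each logit $\langle x_s,W_hx_t\rangle$ is a combination of products $\langle v,x_s\rangle\langle v',x_t\rangle$, with unit vectors $v,v'$ and total weight at most $\beta$. As functions of $(X,s,t)$, the logits therefore have $\kappa\le C\beta K$.

Identify $(X,s)$ with the distribution on triples $(X,s,t)$ proportional to $m_{st}$. By Theorem 5.1, the functions $\langle v,\bar x_s^h\rangle$ with $\|v\|\le1$ all lie in one class with $\kappa\le C\beta K$.

Expanding each $V_h$ by its singular value decomposition puts $y_s$ in the form of Lemma 6.1. So the maps $y_s$ have constant at most $C\nu^2\beta K$.

Let $w_j$ be the rows of $U_1$ and $p_j$ the columns of $U_2$. Omitting zero rows,

$$U_2(U_1y)_+=\sum_j\|w_j\|\,p_j\,\big(\langle w_j/\|w_j\|,y\rangle\big)_+,\qquad\sum_j\|w_j\|\|p_j\|\le\nu.$$

By Lemmas 3.1 and 6.1, the maps $x'_s$ have constant at most $C\nu^4\beta K$. Induction over the layers proves the theorem. ∎

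### 6.2 Extension of Edelman et al.'s Bound

We now keep a product of spectral norms and still remove $T$. The argument does not use Theorem 5.1, but it also charges errors only on the tokens that receive attention.

**Theorem 6.3.** *Fix an architecture with $H$ heads per layer in which all matrices have at most $d$ rows, and let $\rho,\alpha\ge1$. Consider the transformers in which every weight matrix $M$ satisfies $\|M\|_{\rm op}\le\rho$ and $\|M\|_{2,1}\le\alpha$. For all sequence lengths, this class has*

$$\mathcal R_n\le(CH^2\rho^4)^L\,\alpha\,\sqrt{\log(2d)}\;\frac{\log(2n)}{\sqrt n}.$$

We use the norm $\|Y\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|Y|/s}\le2\}$.

**Lemma 6.2.** *Let $a$ be a fixed probability vector, and let $\tilde a$ be the probability vector with $\tilde a_t\propto a_te^{D_t}$. If $\|D_t\|_{\psi_1}\le s$ for every $t$, then $\big\|\|\tilde a-a\|_1\big\|_{\psi_1}\le3s$. The $D_t$ need not be independent.*

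*Proof.* Let $Y=\log\sum_ta_te^{|D_t|}$. Then

$$\|\tilde a-a\|_1\le\min\Big\{2,\ 2\sum_ta_t|e^{D_t}-1|\Big\}\le\min\{2,\,2(e^Y-1)\}\le3Y.$$

If $s\le1$, Jensen's inequality gives $\mathbb Ee^{Y/s}\le\sum_ta_t\mathbb Ee^{|D_t|/s}\le2$. If $s>1$, use $\|\tilde a-a\|_1\le2$ and $e^{2/3}<2$. ∎

*Proof of Theorem 6.3.* We first approximate each weight matrix $M$, with rows $M_j$. Draw $N$ independent pairs $(j_k,\xi_k)$ as follows. Choose $j$ with probability $\|M_j\|/\|M\|_{2,1}$, and then draw

$$\xi\sim\mathcal N\Big(\frac{\|M\|_{2,1}}{\alpha}\frac{M_j}{\|M_j\|},\ I\Big).$$

The *reference law* has $j$ uniform and $\xi$ standard Gaussian. We use it when $M=0$. Each pair has relative entropy at most $\log d+\frac12$ with respect to the reference law.

The matrix $\hat M=\frac\alpha N\sum_ke_{j_k}\xi_k^\top$ has mean $M$. For fixed $\|x\|\le1$ and $p\ge2$, the variable $\langle\xi_k,x\rangle$ has $L_p$ norm at most $C\sqrt p$. Symmetrization and the Kahane–Khintchine inequality then bound the $L_p$ norm of $\|(\hat M-M)x\|$ by $Cp\alpha/\sqrt N$. Hence its $\psi_1$ norm is at most $\tau:=C\alpha/\sqrt N$. The same holds for a random $x$ in the unit ball that is independent of $\hat M$.

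Given a transformer $f$, replace all its matrices, and the row $v^\top$, by independent approximations. Also project each hidden vector $\hat U_1\tilde y_s$ onto the ball of radius $\rho$. Call the result $\tilde f$. It is determined by the sampled pairs alone.

Fix an input, and suppose every token error $\|\tilde x_s-x_s\|$ entering a layer has $\psi_1$ norm at most $\eta$. The subsequent errors obey the following $\psi_1$ bounds.

- Each logit has error at most $\tau+2\rho\eta$.
- Each head average has error at most $3\tau+7\rho\eta$. This follows from Lemma 6.2 and
$$\Big\|\sum_t\tilde a_t\tilde x_t-\sum_ta_tx_t\Big\|\le\|\tilde a-a\|_1+\sum_ta_t\|\tilde x_t-x_t\|.$$
- Each $y_s$ has error at most $\eta_y:=8H\rho^2(\eta+\tau)$.
- Each $x'_s$ has error at most $2\rho^2(\eta_y+\tau)$.

Thus $\|\tilde f(X)-f(X)\|_{\psi_1}\le(CH\rho^4)^L\tau$ for every input $X$.

Fix $n$ inputs, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. For $0<\epsilon\le2$, choose $N=\lceil(CH\rho^4)^{2L}\alpha^2/\epsilon^2\rceil$. By Markov's inequality, $\|\tilde f-f\|_n<\epsilon/2$ with probability at least $1/2$.

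Now take $Q$ transformers at pairwise distance at least $\epsilon$. The corresponding $Q$ events are disjoint, so one of them has reference probability at most $1/Q$. The data processing inequality gives

$$\tfrac12\log Q-\log2\le\big((2H+2)L+1\big)N\big(\log d+\tfrac12\big).$$

Hence $\log Q\le(CH^2\rho^4)^{2L}\alpha^2\log(2d)/\epsilon^2$. Dudley's entropy integral, truncated at $1/\sqrt n$, gives the result. ∎

## A Useful Lemmas

**Lemma A.1 (Vector Contraction; Maurer, 2016).** *Suppose $\psi_i:\Theta\to\mathbb R$ and $\phi_i:\Theta\to\mathbb R^{m_i}$ satisfy $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|$ for all $\theta,\theta'$. Then for any $\theta_0\in\Theta$,*

$$\mathbb E\sup_\theta\Big|\sum_i\sigma_i\psi_i(\theta)\Big|\le2\sqrt2\,\mathbb E\sup_\theta\sum_{i,j}\sigma_{ij}\phi_{ij}(\theta)+\Big(\sum_i\psi_i(\theta_0)^2\Big)^{1/2}.$$

Maurer proves the one-sided inequality with constant $\sqrt2$. The form above follows by centering at $\theta_0$.

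A class *$\gamma$-shatters* the points $z_1,\dots,z_m$ if there are levels $h_i$ such that every sign vector $\sigma$ has some $f$ with $\sigma_i(f(z_i)-h_i)\ge\gamma$ for all $i$. Averaging over $\sigma$ gives $m\gamma\le\kappa(\mathcal F)\sqrt m$, that is,

$$m\le\kappa(\mathcal F)^2/\gamma^2. \tag{3}$$

**Lemma A.2 (Rudelson and Vershynin, 2006, Theorem 4.4).** *There are universal constants $c_1,C>0$ with the following property. Let $\mathcal F$ be a class of $[-1,1]$-valued functions on $D$ points. Suppose it $c_1$-shatters no set of more than $v$ points, where $v>0$. Then $\mathcal F$ can be partitioned into at most*

$$\exp\big(Cv\log^{3/2}(e^2+D/v)\big)$$

*sets of $\ell_\infty$-diameter at most $1/2$.*

This is their theorem at scale $1/4$ with exponent parameter $1/2$. The displayed expression increases with $v$, so any upper bound on the shattering dimension may be used. It is essential below that the exponent $3/2$ is smaller than $2$.

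## B Proof of the Contraction Principle for Softmax Attention

We prove Theorem 5.1. We may assume that both Rademacher constants are finite and, by scaling, that $b=1$. Then $\kappa(\mathcal U)\ge1$. Put $K=\max\{1,\kappa(\mathcal G)\}$, so that $|g|\le K$ for all $g\in\mathcal G$.

Fix inputs $P_1,\dots,P_n$. It suffices to prove

$$\mathbb E\sup_{g,u}\Big|\sum_i\sigma_i\mathrm{Att}_{g,u}(P_i)\Big|\le C\big(K+\kappa(\mathcal U)\big)\sqrt n. \tag{4}$$

There are finitely many sign vectors, so it suffices to take the supremum over arbitrary finite subclasses.

### B.1 An Exact Local Representation

Independently for each $i$, let $\Gamma_{i1}<\Gamma_{i2}<\cdots$ be the arrival times of a unit-rate Poisson process. Independently of these, draw $z_{i1},z_{i2},\dots$ i.i.d. from $P_i$. Write $\omega$ for all this randomness. Define the scores, gaps and windows

$$s_{ij}(g)=g(z_{ij})-\log\Gamma_{ij},\qquad\Delta_{ij}(g)=\max_{j'}s_{ij'}(g)-s_{ij}(g),\qquad J_i(g,r)=\{j:\Delta_{ij}(g)\le r\}.$$

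Almost surely the scores tend to $-\infty$ as $j\to\infty$, so every window is finite.

For a nonempty $S\subseteq\mathbb N$, define

$$\Phi_i^S(g,u)=\frac{\sum_{j\in S}w_j\,u(z_{ij})}{\sum_{j\in S}w_j},\qquad w_j=\Big(1+s_{ij}(g)-\max_{j'\in S}s_{ij'}(g)\Big)_+.$$

Set $\Phi_i^\emptyset=0$ and $\Phi_i=\Phi_i^{\mathbb N}$. Then $|\Phi_i^S|\le1$, and

$$\Phi_i^S(g,u)=\Phi_i(g,u)\quad\text{whenever }S\supseteq J_i(g,1). \tag{5}$$

The denominator is at least one, and each $w_j$ is $2$-Lipschitz in the scores for the supremum norm. So for finite nonempty $S$,

$$|\Phi_i^S(g,u)-\Phi_i^S(g',u')|\le4|S|\max_{j\in S}|(g-g')(z_{ij})|+\max_{j\in S}|(u-u')(z_{ij})|. \tag{6}$$

**Lemma B.1.** *For fixed $g$ and $u$, we have $\mathbb E_\omega\Phi_i(g,u)=\mathrm{Att}_{g,u}(P_i)$. Moreover, $|J_i(g,r)|$ is geometric on $\{1,2,\dots\}$ with mean $e^r$.*

*Proof.* Let $Z=\sum_zP_i(z)e^{g(z)}$. The arrival times carrying the different tokens $z$ form independent Poisson processes of rates $P_i(z)$. Multiply the times carrying $z$ by $Ze^{-g(z)}$. The rates become $P_i(z)e^{g(z)}/Z$.

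The rescaled times, sorted as $\Gamma'_1<\Gamma'_2<\cdots$, thus form a unit-rate process. Their tokens are i.i.d. from the softmax distribution and independent of the times. The sorted scores are $\log Z-\log\Gamma'_j$, so the weights depend only on the times. This proves the first claim.

Given $\Gamma'_1$, the variable $|J_i(g,r)|-1$ is Poisson with mean $(e^r-1)\Gamma'_1$. Integrating over the standard exponential variable $\Gamma'_1$ proves the second claim. ∎

We measure how crowded the top of list $i$ is by

$$\chi_i(g)=\sum_{r=1}^\infty e^{-2r}|J_i(g,r)|.$$

In particular, $|J_i(g,r)|\le e^{2r}\chi_i(g)$ for every integer $r\ge1$.

By Lemma B.1 and Minkowski's inequality, $\mathbb E\chi_i(g)^{16}\le C$. Fix a universal constant $C_0\ge1+\mathbb E\chi_i(g)^8$. Call $g$ *typical* for $\omega$ if

$$\sum_{i=1}^n\chi_i(g)^8\le C_0n.$$

The summands are independent. By Chebyshev's inequality, each fixed $g$ is atypical with probability at most $C/n$. Since $|\sum_i\sigma_i\Phi_i|\le n$, every $g$, $u$ and $\sigma$ satisfy

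$$\Big|\sum_i\sigma_i\mathrm{Att}_{g,u}(P_i)\Big|\le\mathbb E_\omega\max_{g'\text{ typical},\,u'}\Big|\sum_i\sigma_i\Phi_i(g',u')\Big|+C, \tag{7}$$

where an empty maximum is zero. From now on we fix $\omega$ and consider only typical logit functions.

### B.2 Packing the Tops of the Lists

Let $\bar\Delta_{ij}=\min\{\Delta_{ij},4\}$, and let $k\ge1$ be an integer. Index $i$ *distinguishes $g$ and $g'$ at level $k$* if

$$\max_j|\bar\Delta_{ij}(g)-\bar\Delta_{ij}(g')|>2^{-k}.$$

The two functions are *$k$-separated* if more than $2^{-8k}n$ indices distinguish them at level $k$.

**Lemma B.2.** *Every family of $M$ typical, pairwise $k$-separated functions satisfies $\log M\le C16^kK^2$.*

*Proof.* **Step 1: sampling indices.** Draw $N=\lceil2^{8k}(2\log M+2)\rceil$ indices independently and uniformly, and let $I$ be the set of indices drawn. With probability at least $1-e^{-2}$, every pair in the family is distinguished by some index in $I$.

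Each typical $g$ has $\frac1n\sum_i\chi_i(g)\le C_0$. By Markov's inequality, it satisfies

$$\sum_{i\in I}\chi_i(g)\le4C_0N \tag{8}$$

with probability at least $3/4$. Therefore, with probability at least $1/2$, at least half of the family satisfies (8). Fix an $I$ with both properties, and discard the functions that violate (8).

**Step 2: refining a partition.** We partition the remaining functions into cells. A cell *at scale $r$* carries a set $E\subseteq I\times\mathbb N$ with two properties.

1. For every member $g$, the set $E$ contains all $(i,j)$ with $i\in I$ and $j\in J_i(g,4)$.
2. Any two members satisfy $|(g-g')(z_{ij})|\le r$ on $E$.

Start with a single cell, with $E=I\times\mathbb N$ and with $r\ge2K$ a power of two.

Consider a cell at scale $r$. By property 1, the maximum scores of all members are attained in $E$. By property 2, the gaps of any two members therefore differ by at most $2r$ on $E$.

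Pick a member $g_0$, and delete from $E$ all pairs with $\Delta_{ij}(g_0)>4+2r$. Both properties survive this deletion. By (8),

$$|E|\le\sum_{i\in I}\big|J_i(g_0,\lceil4+2r\rceil)\big|\le CNe^{4r}.$$

The functions $(g-g_0)/r$ are bounded by one on $E$. By (3), they $c_1$-shatter at most $v=K^2/(c_1r)^2$ points. Lemma A.2 splits the cell into cells at scale $r/2$, each of which inherits $E$.

Write $\lambda=\log(e+N/K^2)$. The logarithm of the number of new cells is at most

$$\frac{CK^2}{r^2}\log^{3/2}\Big(e^2+\frac{CNr^2e^{4r}}{K^2}\Big)\le CK^2\lambda^{3/2}\,\frac{(1+r)^{3/2}}{r^2}.$$

**Step 3: counting.** Stop at scale $2^{-k-1}$. Two members of a final cell have gaps within $2^{-k}$ on $E$. On the rest of $I\times\mathbb N$, both have truncated gaps equal to $4$. No index in $I$ distinguishes them, so each final cell contains only one function.

The sum of $(1+r)^{3/2}/r^2$ over all powers of two $r\ge2^{-k}$ is at most $C4^k$. Hence

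$$\log(M/2)\le C4^kK^2\lambda^{3/2}.$$

Put $y=1+(\log M)/K^2$. Then $N/K^2\le C2^{8k}y$, so $\lambda^{3/2}\le C2^ky^{1/8}$. It follows that $y\le C8^ky^{1/8}$, and therefore $y\le C8^{8k/7}\le C16^k$. ∎

### B.3 Chaining over Candidate Sets

For each $k\ge1$, choose a maximal pairwise $k$-separated family of typical functions. Every typical $g$ then has a representative $\pi_kg$ in this family such that at most $2^{-8k}n$ indices distinguish $g$ and $\pi_kg$ at level $k$.

Define the *proposed set*

$$S_i^k=J_i(\pi_kg,\ 1+3\cdot2^{-k})$$

if this window has at most $2^k$ elements, and $S_i^k=\emptyset$ otherwise. Define the *retained sets* by $A_i^0=\emptyset$ and

$$A_i^k=\begin{cases}A_i^{k-1}&\text{if }S_i^k\subseteq A_i^{k-1},\\ S_i^k&\text{otherwise.}\end{cases}$$

Thus $S_i^k\subseteq A_i^k$ and $|A_i^k|\le2^k$. The sets up to level $k$ depend on $g$ only through $(\pi_1g,\dots,\pi_kg)$.

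**Lemma B.3.** *For typical $g$, at most $n_k:=C2^{-8k}n$ indices have $A_i^k\ne A_i^{k-1}$. For all sufficiently large $k$, every $i$ satisfies $A_i^k\supseteq J_i(g,1)$.*

*Proof.* Call $i$ *$k$-good* if it does not distinguish $g$ and $\pi_kg$ at level $k$, and $|J_i(g,3)|\le2^k$. Since $|J_i(g,3)|\le e^6\chi_i(g)$ and $g$ is typical, all but $C2^{-8k}n$ indices are $k$-good.

For a $k$-good index,

$$J_i(g,1+2^{1-k})\subseteq J_i(\pi_kg,1+3\cdot2^{-k})\subseteq J_i(g,1+2^{2-k}). \tag{9}$$

All the radii are at most $3$, so the truncation at $4$ has no effect. The middle set has at most $2^k$ elements, so it equals $S_i^k$.

If $k\ge2$ and $i$ is also $(k-1)$-good, then (9) at both levels gives

$$S_i^k\subseteq J_i(g,1+2^{2-k})\subseteq S_i^{k-1}\subseteq A_i^{k-1}.$$

The retained set therefore does not change. The bound for $k=1$ holds after enlarging $C$. For large $k$ every index is $k$-good, and (9) gives the last claim. ∎

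By (5) and Lemma B.3, we have the finite telescoping sum

$$\Phi_i(g,u)=\sum_{k\ge1}\Big(\Phi_i^{A_i^k}(g,u)-\Phi_i^{A_i^{k-1}}(g,u)\Big). \tag{10}$$

Fix $k$, and group the typical functions according to $(\pi_1g,\dots,\pi_kg)$. By Lemma B.2, the number $Q_k$ of groups satisfies $\log Q_k\le C16^kK^2$.

Within a group $\mathcal C$, the sets $A_i^k$ and $A_i^{k-1}$ are fixed. They differ on a fixed set $I_{\mathcal C}$ of at most $n_k$ indices. Define

$$Y_{\mathcal C}=\max_{g\in\mathcal C,\,u}\Big|\sum_{i\in I_{\mathcal C}}\sigma_i\Big(\Phi_i^{A_i^k}(g,u)-\Phi_i^{A_i^{k-1}}(g,u)\Big)\Big|.$$

We bound the two terms separately, writing $A_i$ for either $A_i^k$ or $A_i^{k-1}$. By (6), Lemma A.1 applies with

$$\phi_i(g,u)=\sqrt2\,\big(2^{k+2}g(z_{ij}),\ u(z_{ij})\big)_{j\in A_i}.$$

These vectors involve at most $2^kn_k$ fixed tokens in total. The definition of $\kappa$ gives

$$\mathbb EY_{\mathcal C}\le C\big(2^kK+\kappa(\mathcal U)\big)\sqrt{2^kn_k}+2\sqrt{n_k}\le C\,2^{-5k/2}\big(K+\kappa(\mathcal U)\big)\sqrt n.$$

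Each $Y_{\mathcal C}$ depends on at most $n_k$ signs, and flipping one sign changes it by at most $4$. The bounded differences inequality and the maximal inequality for sub-Gaussian variables yield

$$\mathbb E\max_{\mathcal C}Y_{\mathcal C}\le\max_{\mathcal C}\mathbb EY_{\mathcal C}+C\sqrt{n_k\log Q_k}\le C\,4^{-k}\big(K+\kappa(\mathcal U)\big)\sqrt n.$$

Summing over $k$ in (10), we obtain for almost every $\omega$

$$\mathbb E_\sigma\max_{g\text{ typical},\,u}\Big|\sum_i\sigma_i\Phi_i(g,u)\Big|\le C\big(K+\kappa(\mathcal U)\big)\sqrt n.$$

Together with (7), this proves (4), and hence Theorem 5.1. ∎
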